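# THE NUMBER OF COMPARISONS NEEDED BY STOCHASTIC MULTI-ARMED BANDITS

Claude

*Autonomous unpublished manuscript*

The bandit algorithm UCB1MIX was proposed in the literature as a way to save comparisons over UCB1, by comparing sums of Boltzmann weights instead of pairs of indices. We determine how far such savings can go. There are $K$ arms with rewards in $[0,1]$ and a large, known horizon $T\ge K^2$. Only comparisons that depend on rewards are counted, and each may read at most $r$ arms, where $2\le r\le K$. We show that the least expected number of comparisons, on the worst instance, is $\Theta(KB/r+K\log B)$. Here $B=\log\log T$ if the regret must be $O(\sqrt{KT})$, and $B=\log T/\log\log T$ if it must satisfy the logarithmic bound of UCB1 up to a constant. The lower bounds persist when either target is relaxed by a fixed power of $\log T$. For $r\ge\log\log T$, the count for the first target is $K\log_2\log\log T+O(K)$. The lower bounds show that a low-regret algorithm has to sort the arms approximately. The matching algorithms use Boltzmann sums as group tests.

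**Key words** : Multi-armed bandits; comparison complexity; lower bounds; group testing.

## 1. INTRODUCTION

Abdulla and Bhatnagar [1] introduced UCB1MIX as a cheaper substitute for the algorithm UCB1 of [3]. At step $k$, both algorithms give each of the $K$ arms a score $u_k^i$, which is an empirical mean plus a confidence term. UCB1 plays the arm with the largest score, at a cost of $K-1$ comparisons. UCB1MIX draws an arm from

$$\phi_{k+1}^i=(1-\gamma_k)\frac{e^{\lambda_ku_k^i}}{\sum_{j=1}^K e^{\lambda_ku_k^j}}+\frac{\gamma_k}{K}, \tag{1}$$

for prescribed sequences $\gamma_k$ and $\lambda_k$. A binary search over partial sums makes this draw with $O(\log K)$ comparisons [1, §6]. The saving is possible because one comparison of sums can involve many arms.

Over $T$ steps, the two counts are of order $KT$ and $T\log K$. We ask how small the count can be for any algorithm with low regret, and whether sums over many arms still help once both kinds of algorithm are optimized.

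### 1.1 *Bandits with Counted Comparisons*

An instance $\nu$ consists of $K$ reward distributions on $[0,1]$, with means $\mu_i$ and a unique best arm $*$. All rewards are independent. Let $\Delta_i=\mu_*-\mu_i$, and let $N_i(t)$ be the number of pulls of arm $i$ among the first $t$. The regret is $R(\nu)=\sum_i\Delta_iE[N_i(T)]$.

An *algorithm of arity $r$* knows $K$ and $T$, and has a random seed $\omega$ independent of the rewards. It performs operations of two types.

- A *pull* draws a reward from one arm and stores it.
- A *comparison* names at most $r$ arms and a Boolean function of their stored rewards, and returns the value of that function.

Each operation is chosen as a function of $\omega$ and the outcomes of earlier comparisons. The algorithm stops at the $T$-th pull, having made a finite number $Q$ of comparisons. Thus rewards influence the choice of arms only through comparisons. Arithmetic is free, as are tests on counters and labels. UCB1 has arity $2$, and UCB1MIX has arity $K$.

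Our lower bounds allow arbitrary measurable Boolean functions. Our algorithms only compare two numbers computed from rewards by additions, multiplications and exponentials.

Logarithms are natural unless a base is shown, and $L=\log T$. For a factor $\rho$, we consider two targets, each with its own number $B$:

$$R(\nu)\le\rho\sqrt{KT}\quad\text{for all }\nu,\qquad B=\log\log T; \tag{2}$$

$$R(\nu)\le\rho\sum_{i\ne *}\frac{\log T}{\Delta_i}\quad\text{for all }\nu,\qquad B=\frac{\log T}{\log\log T}. \tag{3}$$

With constant $\rho$, (2) is the minimax rate [2] and (3) is the guarantee of UCB1 [3]. Let $Q^*$ be the infimum of $\sup_\nu E_\nu[Q]$ over algorithms of arity $r$ that meet the target.

Throughout, we assume that $2\le r\le K\le\sqrt T$, that $\rho\le L^p$ for a fixed $p\ge1$, and that $T$ exceeds a threshold depending only on $p$. Implied constants are absolute unless they carry the subscript $p$.

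### 1.2 *Survey of Bandits with Limited Adaptivity*

The closest line of work limits the number of batches in which rewards are observed. Schedules with $O(\log\log T)$ stages appear in [5] and [17]. For $K$ arms, Gao, Han, Ren and Zhou [11] show that order $B$ batches are necessary for targets of the types (2) and (3). They attain these targets, up to logarithmic factors, with $O(\log\log T)$ and $O(\log T)$ batches respectively. An algorithm with at most $Q$ comparisons has at most $Q+1$ batches, and a batch of successive elimination [4, 8] needs $O(K)$ pairwise comparisons. These results therefore leave a factor of at least $K$ undetermined in our problem.

Huang, Lyu, Zhu and Huang [13] study batches together with memory. They prove that near-minimax regret forces the learner to extract $\Omega(K)$ bits about a hidden set of good arms. Our §3 also counts information about a random instance, and obtains the sharp amount, about $\log_2B$ bits per arm.

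Other resources have been counted too. The order $K\log\log T$ arises for switches between arms [19], which are free in our model. Communicated bits are studied for distributed linear bandits in [18]. Gore and Kalyanakrishnan [12] show that optimal regret is impossible for indices that use only an arm's own history and are recomputed only when it is pulled.

Our proofs use several known devices: change of measure [16], group testing with binary splitting [7, 14], knockout tournaments with growing sample sizes [9, 10], and elimination against an approximately best arm [15].

1.2.1 *Contributions and Outline* : Under the assumptions of §1.1, we prove the following.

1. Either target requires $\Omega_p(KB/r)$ comparisons (§2).
2. Either target requires $(K-1)\log_2B-O_p(K)$ comparisons, whatever the arity (§3).
3. Target (2) is attained, with constant $\rho$, using $K\log_2B+O(K+KB/r)$ comparisons (§4).
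4. Target (3) is attained, with constant $\rho$, using $O(KB/r+K\log B)$ comparisons in expectation (§5).

No algorithm is given any information about the gaps. In §6 we combine the bounds and give a horizon-free version of the fourth, with a somewhat larger count.

## 2. EVERY ARM MUST BE READ REPEATEDLY

In §§2–3, fix an algorithm that meets (2) or (3), and put $\tau=T/K$. Define $\psi(\delta)=\rho\sqrt\tau$ for (2), and $\psi(\delta)=\rho L/\delta$ for (3). In both cases,

$$R(\nu)\le K\psi(\delta)\quad\text{whenever }\Delta_i\ge\delta\text{ for all }i\neq *. \tag{4}$$

We use a ladder of scales $\delta_1>\dots>\delta_J$. With $\Lambda=L^{p+14}$, let

$$J=\Big\lfloor\log_3\frac{L}{4\log\Lambda}\Big\rfloor,\qquad \delta_j=\frac{\Lambda^{3^{J-j}}}{\sqrt\tau}\qquad\text{for (2)},$$

$$J=\Big\lfloor\frac{L}{4\log\Lambda}\Big\rfloor,\qquad \delta_j=\Lambda^{-j}\qquad\text{for (3)}.$$

Set $n_j=\lfloor\delta_j^{-2}L^{-8}\rfloor$ and $t_j=Kn_j$. Since $\tau\ge\sqrt T$, we have $\delta_1\le T^{-1/6}$ in the first case and $\delta_J^{-2}\le\tau$ in both. Hence, for large $T$,

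$$\delta_1\le\tfrac14,\qquad n_j\ge\tfrac12\delta_j^{-2}L^{-8}\ge1,\qquad t_J\le T,\qquad J=\Theta_p(B),\qquad J\le L.$$

Whenever the indices are at most $J$, the ladder satisfies

$$\delta_jn_{j+1}\ge L^4\psi(\delta_j),\qquad \delta_jn_{j+2}\ge L^4\psi(\delta_{j+3}). \tag{5}$$

For (2), both inequalities follow from $\delta_j/\delta_{j+1}^2\ge\Lambda\sqrt\tau$. For (3), they follow from $\delta_j^2/\delta_{j+1}^2=\Lambda^2$ and $\delta_j\delta_{j+3}/\delta_{j+2}^2=\Lambda$, since $\Lambda/(2L^{p+9})\ge L^4$.

Regard the successive rewards of each arm as drawn in advance. Call an event *$(i,j)$-early* if it is determined by $\omega$, the rewards of the arms other than $i$, and the first $\lfloor L^3n_j\rfloor$ rewards of arm $i$.

***Lemma* 1** — *Let $\nu$ have Bernoulli arms with means at most $1/2$, ties being allowed, and suppose $\mu_i\ge1/2-\delta_j$. Obtain $\nu'$, with gaps $\Delta'_l$, by raising $\mu_i$ to $1/2+\delta_j$. An $(i,j)$-early event $F$ has $P_\nu(F)\le2L^{-2}$ under either of the following conditions:*

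(a) *$\sum_l\Delta'_lN_l(T)\ge L^2K\psi(\delta_j)$ on $F$;*

(b) *$j<J$, and $N_i(t_{j+1})\le t_{j+1}/2$ on $F$.*

PROOF : In $\nu'$, arm $i$ is best and every other arm has gap at least $\delta_j$. Under (a), Markov's inequality and (4) give $P_{\nu'}(F)\le L^{-2}$.

The divergence between Bernoulli laws with means $x$ and $y$ is at most $(x-y)^2/(y(1-y))$. For the two laws of arm $i$, this is at most $22\delta_j^2$. As $F$ is early, Pinsker's inequality gives

$$|P_\nu(F)-P_{\nu'}(F)|\le\sqrt{11L^3n_j\delta_j^2}\le\sqrt{11L^{-5}}\le L^{-2}.$$

This proves the claim under (a). Under (b), the sum in (a) is at least $\delta_jKn_{j+1}/2$ on $F$, so (a) holds by (5). □

Our hard instances will have tied best arms, which is harmless. For non-degenerate Bernoulli arms, $E_\nu[Q]$ is an average over finitely many reward tables. It is therefore either always infinite or continuous in the means. A small perturbation removes the tie, so lower bounds for tied instances also hold for $\sup_\nu E_\nu[Q]$.

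***Theorem* 1** — *An algorithm of arity $r$ that meets (2) or (3) has*
$$\sup_\nu E_\nu[Q]\ge\frac{(J-1)K}{4r}=\Omega_p(KB/r).$$

PROOF : Let all arms be Bernoulli with mean $1/2$. For $j<J$, window $j$ consists of the comparisons made after pull $t_j$ and before pull $t_{j+1}$. Let $F_i$ be the event that

- $N_i(t_j)\le L^3n_j$,
- no comparison in window $j$ names arm $i$, and
- $N_i(t_{j+1})\le t_{j+1}/2$.

On $F_i$, no comparison before pull $t_{j+1}$ reads a reward of arm $i$ beyond the first $\lfloor L^3n_j\rfloor$. Changing those later rewards leaves all operations up to that pull unchanged. Thus $F_i$ is $(i,j)$-early, and Lemma 1(b) gives $P(F_i)\le2L^{-2}$.

In every run, at most $K/L^3$ arms violate the first condition, and at most one violates the third. The expected number of arms named in window $j$ is therefore at least

$$K-K/L^3-1-2K/L^2\ge K/4.$$

Each comparison names at most $r$ arms, and the $J-1$ windows are disjoint. □

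## 3. THE ARMS MUST BE APPROXIMATELY SORTED

For $r=K$, the bound of Theorem 1 does not grow with $K$. The next bound does. We show that the sequence of pulls reveals the scale of almost every gap. An arm with a small gap must be pulled promptly, since it might be the best. An arm with a large gap must be dropped promptly, since the algorithm cannot yet exclude instances on which its regret allowance is small.

***Theorem* 2** — *Let $H=\lfloor(J-3)/2\rfloor$. An algorithm of any arity that meets (2) or (3) has*
$$\sup_\nu E_\nu[Q]\ge(K-1)\log_2H-2K\ge(K-1)\log_2B-O_p(K).$$

PROOF : All arms are Bernoulli. A pool of $\lceil K/L\rceil$ arms has mean $1/2$. Each of the other $K'=K-\lceil K/L\rceil$ arms receives an independent uniform level $V_i\in\{1,\dots,H\}$, and has mean $1/2-\delta_{2V_i}$.

For $1\le v\le H$, say that arm $i$ *passes test $v$* if

$$N_i(t_{2v+3})>n_{2v+2}.$$

Let $\hat V_i$ be the first test that it fails, or $H$ if there is none. If $\hat V_i\ne V_i$, then arm $i$ either fails a test $v<V_i$ or passes test $V_i$. We bound both kinds of error conditionally on $V=(V_i)$.

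Suppose $v<V_i$, and put $j=2v+2$. Then $\mu_i\ge1/2-\delta_j$. The failure event $\{N_i(t_{j+1})\le n_j\}$ is $(i,j)$-early, and $n_j\le t_{j+1}/2$. By Lemma 1(b), its probability is at most $2L^{-2}$. Summing over $i$ and $v$, the expected number of errors of the first kind is at most $2K/L$.

Next fix $v$ and put $j=2v+3$. Let $Z_v$ be the number of arms of level $v$ that pass test $v$. Some pool arm $h$ has $E[N_h(t_j)]\le t_j/\lceil K/L\rceil\le Ln_j$, and hence

$$P(N_h(t_j)>L^3n_j)\le L^{-2}.$$

The event $F=\{Z_v>K/L^2,\ N_h(t_j)\le L^3n_j\}$ is $(h,j)$-early. When arm $h$ is raised as in Lemma 1, the arms of level $v$ have gaps at least $\delta_{2v}$. On $F$, the second inequality in (5) then gives

$$\sum_l\Delta'_lN_l(T)\ge\frac K{L^2}\,\delta_{2v}\,n_{2v+2}\ge L^2K\psi(\delta_j).$$

Lemma 1(a) yields $P(F)\le 2L^{-2}$. Therefore $P(Z_v>K/L^2)\le3L^{-2}$, and $E[Z_v]\le4K/L^2$. Summing over $v$ and adding the errors of the first kind,

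$$\sum_iP(\hat V_i\ne V_i)\le6K/L. \tag{6}$$

Let $\Pi$ be the string of comparison outcomes. For fixed $\omega$, its possible values form a prefix-free set. Its expected length is thus at least its conditional entropy in bits [6], so

$$E[Q]\ge\mathrm{Ent}(\Pi\mid\omega)\ge I(V;\Pi\mid\omega)=K'\log_2H-\mathrm{Ent}(V\mid\omega,\Pi).$$

The pair $(\omega,\Pi)$ determines every pull, and hence every $\hat V_i$. Fano's inequality and (6) give

$$\mathrm{Ent}(V\mid\omega,\Pi)\le\sum_i\big(1+P(\hat V_i\ne V_i)\log_2H\big)\le K+\frac{6K}L\log_2H.$$

Finally, $K'\ge K-1-K/L$, and $7\log_2H\le L$ for large $T$. So $E[Q]\ge(K-1)\log_2H-2K$ on average over $V$, and therefore for some value of $V$. □

## 4. MINIMAX REGRET WITH BOLTZMANN GROUP TESTS

In (1), Boltzmann sums select an arm to play. We use them to certify, with a single comparison, that no arm of a group needs to be discarded.

Given positive weights on at most $g$ arms, *halving* splits the set into two nearly equal parts, keeps the heavier part, and repeats until one arm remains. It uses at most $\lceil\log_2g\rceil$ comparisons. The arm returned carries at least a fraction $1/(2g)$ of the total weight. Write $c_g=\lceil\log_2g\rceil+1$.

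**PRUNE.** The input is a group $G$ of at most $g\le r$ arms, their sample averages $Y_i$, and a margin $\varepsilon$. Set $\lambda=\log(2g^2)/\varepsilon$. As long as

$$\Big(\sum_{i\in G}e^{\lambda Y_i}\Big)\Big(\sum_{i\in G}e^{-\lambda Y_i}\Big)>4g^4, \tag{7}$$

select an arm by halving with the weights $e^{-\lambda Y_i}$, and delete it from $G$.

***Lemma* 2** — *Let $Y^+$ be the largest average in $G$. PRUNE deletes only arms with $Y_i<Y^+-\varepsilon$, and keeps only arms with $Y_i\ge Y^+-2\varepsilon$. It uses one comparison, plus at most $c_g$ for each deletion.*

PROOF : If arm $i$ is deleted, the left side of (7) is at most $ge^{\lambda Y^+}\cdot2ge^{-\lambda Y_i}$. Hence $e^{\lambda(Y^+-Y_i)}>2g^2=e^{\lambda\varepsilon}$. In particular, an arm attaining $Y^+$ is never deleted. When (7) fails, each remaining arm therefore has $e^{\lambda(Y^+-Y_i)}\le4g^4=e^{2\lambda\varepsilon}$. Each deletion costs one test of (7) and one halving. □

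To compare different groups without losing a factor $\sqrt{\log K}$ in the regret, we use a tournament of the kind studied in [9, 10].

**KNOCKOUT.** The input is a list of $q$ arms and an integer $m$. Pad the list to a length $2^d<2q$, entering each arm at most twice. In round $k=1,\dots,d$, pair the remaining entries according to a fixed binary tree and pull each $mk^4$ times. In each pair, the entry with the larger average in that round advances. This takes fewer than $2q$ pairwise comparisons.

Below, $\|\cdot\|$ denotes the root mean square of a random variable.

***Lemma* 3** — *The winner $w$ of KNOCKOUT satisfies $\|\max_i\mu_i-\mu_w\|\le2/\sqrt m$. Let $M\ge\max_i\mu_i$ and $D=\sum_i(M-\mu_i)$, where $i$ ranges over the $q$ arms. Then the expected sum of $M-\mu_i$ over all pulls of the tournament is $O(mD+q\sqrt m)$.*

PROOF : The loss of a match is the larger of its two means minus the mean of its winner. Consider a match in round $k$ whose means differ by $x$. By Hoeffding's inequality, its expected squared loss is at most $x^2e^{-mk^4x^2/2}\le1/(mk^4)$.

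The winner of a subtree falls short of the subtree's best entry by at most the sum of the losses on the path from that entry. This shortfall has norm at most $\sum_kk^{-2}/\sqrt m\le2/\sqrt m$, which proves the first claim.

The entries in round $k$ are the winners of disjoint subtrees of size $2^{k-1}$, and the best mean in a subtree is at least its average mean. The expected sum of $M-\mu_i$ over these entries is therefore at most $2^{1-k}(2D+4q/\sqrt m)$. Multiply by $mk^4$ and sum over $k$. □

We now define the algorithm. Let $B=\log\log T$ and $g=\min(r,\lceil B\rceil)$. Let $S$ be the least integer with $2^{(3/2)^S}\ge\sqrt\tau$, so that $S=O(B)$. Put

$$a_s=2^{(3/2)^{S-s}},\qquad m_s=\Big\lceil\frac\tau{a_s^2}\Big\rceil,\qquad\varepsilon_s=4\sqrt{\frac{\log a_s}{m_s}},\qquad g_s=\min(g,\lfloor a_s\rfloor).$$

Initially all arms are active. Stage $s=1,\dots,S$ uses fresh samples and has three steps.

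1. Pull each active arm $m_s$ times, obtaining averages $Y_i$. Divide the active arms into as few groups of size at most $g_s$ as possible. Apply PRUNE with margin $\varepsilon_s$ to each group. Its surviving arm of lowest label is its *representative*.
2. Run KNOCKOUT on the representatives with $m=m_s$. Pull the winner $w_s$ another $m_s$ times, obtaining an average $Z$.
3. In each group whose representative has average below $Z-3\varepsilon_s$, delete all arms other than $w_s$.

After stage $S$, play $w_S$. The algorithm stops as soon as it has made $T$ pulls.

***Theorem* 3** — *This algorithm has arity $r$ and regret $O(\sqrt{KT})$ on every instance. In every run, $Q\le K\log_2B+O(K+KB/r)$, where $B=\log\log T$.*

PROOF : Deletions inside PRUNE cost at most $Kc_g$ comparisons in total. Apart from these, stage $s$ uses at most four comparisons per group, and has at most $2K/g_s$ groups. Since $1/g_s\le1/g+2/a_s$ and $\sum_s1/a_s=O(1)$,

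$$Q\le Kc_g+8KS/g+O(K).$$

This gives the stated count.

To bound the regret, imagine that all $S$ stages are completed, even if this takes more than $T$ pulls. Let $M_s$ be the largest active mean at the start of stage $s$, and let $D_s=\sum(M_s-\mu_i)$, summed over the arms then active. We first analyze one stage, conditionally on the past, and drop the subscript from $a_s,m_s,\varepsilon_s,w_s$.

*The winner is nearly best.* Let $i^+$ be an active arm of mean $M_s$, and let $\xi$ be the largest value of $|Y_i-\mu_i|$ in its group before pruning. Then $P(\xi>x)\le2ae^{-2mx^2}$, which gives $E[\xi^2]\le(1+\log2a)/(2m)\le\varepsilon^2$. By Lemma 2, the representative of this group has mean at least $M_s-2\varepsilon-2\xi$. Since $2/\sqrt m\le\varepsilon$, Lemma 3 gives

$$\|M_s-\mu_w\|\le5\varepsilon. \tag{8}$$

*The best active mean rarely falls.* Suppose that $\xi\le\varepsilon/2$ and $Z\le\mu_w+\varepsilon/2$. Then $i^+$ survives PRUNE. Its representative has average at least $M_s-5\varepsilon/2\ge Z-3\varepsilon$, so it also survives step 3. Hence $i^+$ is deleted with probability at most $(2a+1)e^{-m\varepsilon^2/2}\le3a^{-7}$. The winner always survives, so (8) and the Cauchy–Schwarz inequality give

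$$E[M_s-M_{s+1}]\le5\varepsilon\sqrt{3a^{-7}}=O\Big(\frac1{a_s\sqrt\tau}\Big). \tag{9}$$

*The survivors are nearly best.* Each survivor $i\ne w$ has $Y_i\ge Z-5\varepsilon$. Thus every survivor satisfies

$$M_s-\mu_i\le(M_s-\mu_w)+5\varepsilon+|Z-\mu_w|+|Y_i-\mu_i|.$$

Summing the right side over all arms active at the start of the stage, we obtain

$$E[D_{s+1}]\le11K\varepsilon_s. \tag{10}$$

We now add up the stages. By Lemma 3, the expected sum of $M_s-\mu_i$ over the pulls of stage $s$ is $O(m_sE[D_s]+K\sqrt{m_s})$. We have $m_s\le2\tau/a_s^2$ and $a_{s-1}=a_s^{3/2}$. For $s\ge2$, (10) therefore bounds this sum by

$$O\big(K\sqrt\tau\;a_s^{-1/2}\sqrt{\log a_s}\big).$$

The same bound holds for $s=1$, because $D_1\le K\le Ka_0/\sqrt\tau$. These bounds sum to $O(K\sqrt\tau)$.

The remaining regret of any one pull is at most $\mu_*-\mu_{w_S}$, since $w_S$ is active in every stage. By (8), (9) and $a_S=2$,

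$$E[\mu_*-\mu_{w_S}]=\sum_{s<S}E[M_s-M_{s+1}]+E[M_S-\mu_{w_S}]=O(1/\sqrt\tau).$$

Thus $R(\nu)=O(K\sqrt\tau+T/\sqrt\tau)=O(\sqrt{KT})$. □

## 5. LOG-REGRET WITH BOLTZMANN GROUP TESTS

For target (3), we implement successive elimination by the following procedure, with a group size $2\le g\le r$.

**SWEEP.** The input is a set $U$ of arms, their averages $Y_i$, and a margin $\varepsilon$. If $|U|=1$, do nothing. Otherwise divide $U$ into $\lceil|U|/g\rceil$ groups of size at most $g$, apply PRUNE to each, and take representatives as before. Find the largest average among the representatives. Delete each group whose representative is more than $3\varepsilon$ below it.

Let $Y^+=\max_{i\in U}Y_i$. By Lemma 2, the survivors of PRUNE in one group are within $2\varepsilon$ of each other, and the best representative is within $2\varepsilon$ of $Y^+$. So SWEEP keeps every arm with $Y_i\ge Y^+-\varepsilon$ and deletes every arm with $Y_i<Y^+-7\varepsilon$. It uses at most $3\lceil|U|/g\rceil$ comparisons, plus at most $c_g$ per deletion.

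In this section, stage $s=1,2,\dots$ has margin $\varepsilon_s=2^{-s}$. It pulls each active arm $m_s=\lceil32L\,4^s\rceil$ times to form fresh averages $Y_i$. The horizon is reached within $\lfloor L\rfloor$ stages, and in the analysis we imagine all of these completed.

Let $\mathcal G$ be the event that $|Y_i-\mu_i|\le\varepsilon_s/4$ for every active arm in each of these stages. By Hoeffding's inequality, $P(\mathcal G^c)\le2KLT^{-4}\le T^{-3}$. On $\mathcal G$, a SWEEP of any set $U$ of active arms in stage $s$ has two properties:

(P1) It deletes only arms with $\Delta_i>\varepsilon_s/2$. In particular, it never deletes the best arm.

(P2) It deletes $i\in U$ if some $i'\in U$ has $\mu_{i'}-\mu_i>8\varepsilon_s$.

***Theorem* 4** — *Suppose $r\ge L$. Take $g=\lceil L\rceil$, and apply SWEEP to all active arms in every stage. Then $R(\nu)=O(\sum_{i\ne*}L/\Delta_i)$ on every instance, and $Q\le K\log_2L+O(K)$ in every run.*

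PROOF : On $\mathcal G$, a suboptimal arm $i$ is deleted by the first stage with $8\varepsilon_s<\Delta_i$. It is therefore pulled $O(L/\Delta_i^2)$ times. The event $\mathcal G^c$ adds at most $T^{-2}$ to the regret. The number of comparisons is at most $6KL/g+Kc_g$. □

### 5.1 *A Screened Scheme for All Arities*

For small $r$, sweeping all arms in every stage exceeds the bound of Theorem 1 by a factor $\log\log T$. To remove this factor, we predict at low confidence which arms will soon need attention. Deletions are still made at high confidence.

Let $B=L/\log L$ and $g=\min(r,\lceil B\rceil)$. Divide the stages into consecutive blocks of length $b=\lfloor\frac14\log_2L\rfloor$. There are $O(B)$ blocks, and $4^b\le\sqrt L$. For large $T$ we have $b\ge5$. In a block beginning at stage $s_0$, put $\theta=\varepsilon_{s_0+b}$ and proceed as follows.

1. Before the pulls of stage $s_0$, draw a *pivot* $u$ uniformly from the active arms. Start a new *watch list* containing only $u$.
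2. After those pulls, divide the other active arms into as few groups of size at most $g-1$ as possible. Give arm $i$ the weight $e^{\lambda(Y_i-Y_u)}+e^{-\lambda(Y_i-Y_u)}$, where $\lambda=\log(4g)/\theta$. While a group has total weight above $16g^2$, select an arm by halving and move it from the group to the watch list.
3. End each stage of the block with one SWEEP. Apply it to all active arms if the pivot has already been deleted or the stage is the last of its block. Otherwise apply it only to the active arms on the watch list.

An arm selected in step 2 has weight above $8g$, and an arm left behind has weight at most $16g^2$. Hence, for $i\neq u$, the averages of stage $s_0$ satisfy

$$i\text{ listed}\ \Rightarrow\ |Y_i-Y_u|>\theta,\qquad i\text{ unlisted}\ \Rightarrow\ |Y_i-Y_u|\le2\theta. \tag{11}$$

Call an active arm *misjudged* in the block if $|Y_i-\mu_i|>\theta/4$ in stage $s_0$. Given the past and the pivot, this has probability at most $2\exp(-4L\,4^{-b})\le2e^{-\sqrt L}$.

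***Theorem* 5** — *The screened scheme has arity $r$. On every instance, $R(\nu)=O(\sum_{i\ne*}L/\Delta_i)$ and $E_\nu[Q]=O(KB/r+K\log B)$, where $B=\log T/\log\log T$.*

PROOF : *Regret.* Fix $i\ne*$, and let $s$ be the first stage with $\Delta_i>16\varepsilon_s$. Then $4^s=O(\Delta_i^{-2})$. On $\mathcal G$, arm $i$ is deleted by the end of the block containing $s$, so it is pulled $O(4^bL/\Delta_i^2)$ times.

Suppose also that none of $i$, $*$ and $u$ is misjudged in that block. We claim that $i$ is deleted by stage $s+1$.

Assume that $i$ survives stage $s$. By (P2), that stage swept only the watch list, and at least one of $i$ and $*$ is unlisted. In particular, the pivot took part in the sweep, and $s$ is not the last stage of its block. By (11), whichever of $i$ and $*$ is unlisted has mean within $3\theta\le3\varepsilon_s$ of $\mu_u$. So exactly one of them is unlisted.

If it were $*$, then $\mu_u-\mu_i>13\varepsilon_s$, and $i$ would have been deleted by (P2). Hence $i$ is unlisted, $*$ is listed, and $\mu_*-\mu_u>13\varepsilon_s$. The pivot is therefore deleted in stage $s$. Stage $s+1$ then sweeps all active arms and deletes $i$, which proves the claim.

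It follows that

$$E[N_i(T)]=O\Big(\frac L{\Delta_i^2}\big(1+6\sqrt L\,e^{-\sqrt L}\big)\Big)+T^{-2}=O(L/\Delta_i^2).$$

*Comparisons.* The costs charged to deletions total at most $Kc_g$. For each block, define $X$ as follows. If the pivot is deleted during the block, $X$ is the number of arms active at its start. Otherwise $X$ is the number of listed arms other than the pivot.

Step 2 costs at most $3K/g+c_gX$. Apart from deletions, the last sweep of the block costs at most $6K/g$, and each other sweep costs at most $6X$. Consequently,

$$Q\le Kc_g+O(KB/g)+(6b+c_g)\sum_{\text{blocks}}X. \tag{12}$$

Call an arm *weak* in a block if it is active at the start of the block and $\Delta_i>\theta/2$. Let $\kappa$ be the number of weak arms. The pivot is uniform, so the event that it is weak contributes at most $E[\kappa]$ to $E[X]$.

If the pivot is not weak, then on $\mathcal G$ it survives the block, by (P1). By (11), any other listed arm is then weak, unless that arm or the pivot is misjudged. Therefore

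$$E[X]\le2E[\kappa]+4Ke^{-\sqrt L}+KT^{-3}.$$

A weak arm has $\Delta_i>\varepsilon_{s_0+b+1}\ge8\varepsilon_{s_0+2b-1}$, since $b\ge5$. On $\mathcal G$, it is deleted by the end of the next block. Each arm is thus weak in at most two blocks on $\mathcal G$, and in at most $L$ blocks otherwise. Summing over blocks gives $\sum E[X]=O(K)$. As $b+c_g=O(\log B)$, the result follows from (12). □

## 6. THE COMPARISON COMPLEXITY

***Theorem* 6** — *There is an absolute constant $\rho_0$ with the following property. Fix $p\ge1$, let $T$ be sufficiently large in terms of $p$, and let $2\le r\le K\le\sqrt T$ and $\rho_0\le\rho\le\log^pT$. For each of the targets (2) and (3), with its own $B$,*

$$Q^*=\Theta_p\Big(\frac{KB}r+K\log B\Big).$$

*For (2) with $r\ge\log\log T$, we have $Q^*=K\log_2\log\log T+O_p(K)$. For (3) with $r\ge\log T$, we have $Q^*=(1+o(1))K\log_2\log T$ as $T\to\infty$.*

PROOF : Take $\rho_0$ to be the largest of the regret constants in Theorems 3–5. The lower bound is the larger of those in Theorems 1 and 2, and the upper bounds are Theorems 3 and 5.

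In the two special cases $K\ge\log_2B$, so Theorem 2 gives $Q^*\ge K\log_2B-O_p(K)$. For (2), this is matched by Theorem 3. For (3), it is matched to first order by Theorem 4, since $\log_2B=(1-o(1))\log_2L$. □

At the two extreme arities, the orders of $Q^*$ are as follows.

| Target | Pairs, as in UCB1 ($r=2$) | Sums, as in UCB1MIX ($r=K$) |
|---|---|---|
| (2) | $K\log\log T$ | $\log\log T+K\log\log\log T$ |
| (3) | $K\log T/\log\log T$ | $\log T/\log\log T+K\log\log T$ |

Sums over many arms thus have an advantage, as argued in [1], even against the best pairwise algorithm. Its size is a factor of order $\min(K,B/\log B)$.

The horizon can be removed from Theorem 5 by the standard device of squaring it [4]. Run the scheme afresh on horizons $T_1,T_1^2,T_1^4,\dots$, where $T_1$ is the larger of $K^2$ and a sufficiently large constant. By a time $t\ge T_1$, only $O(\log\log t)$ runs have started, each with horizon at most $t^2$. Summing the bounds of Theorem 5 gives regret $O(\sum_{i\ne*}\log t/\Delta_i)$ and

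$$O\Big(\frac{K\log t}{r\log\log t}+K(\log\log t)^2\Big)$$

expected comparisons. By Theorem 1, this order is optimal when $r\le\log t/(\log\log t)^3$.

## 7. CONCLUSIONS AND FUTURE DIRECTIONS

For a large, known horizon and $K\le\sqrt T$, we have determined the order of the number of reward-dependent comparisons needed for minimax regret and for the regret of UCB1, at every arity $2\le r\le K$. The count has two sources. Rereading the arms at every scale costs order $KB/r$, and group tests reduce this cost. Recording the scale of each gap costs about $K\log_2B$, and no choice of arity reduces it.

These are asymptotic counts under exact arithmetic, and we make no claim about practical running times. Two questions remain open. One is the leading constant at small arity. The other is whether a horizon-free algorithm can replace the term $K(\log\log t)^2$ by $K\log\log t$.
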